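# Multi-Step Reinforcement Learning: Why the Degree of Sampling Should Decrease

Claude

*Autonomous unpublished manuscript*

## Abstract

The $Q(\sigma)$ algorithm interpolates between Sarsa, which samples actions, and Tree-backup, which averages over them. Experiments have suggested that an intermediate $\sigma$ beats both extremes, and that a decreasing $\sigma$ beats every fixed value. In this paper we prove both statements for tabular on-policy prediction with phased updates. We count the returns per state-action pair needed to learn action values and advantages to constant accuracy, in the worst case over problems with horizon $H$. With full-length backups, both extremes need $\Omega(H)$ returns, and the best fixed $\sigma$ needs $\Theta(\sqrt H)$. No choice of step sizes, and no schedule in which $\sigma$ never decreases, improves on $\sqrt H$. A simple decreasing schedule needs only $O(\log^2 H)$, in every finite episodic MDP. Restarting this schedule on its own TD errors removes the noise of action selection geometrically. The schedule also yields an unbiased model-free estimator, with linear memory and constant amortized work per step, that nearly attains the Cramér–Rao variance with a remainder having no polynomial factor of $H$.

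## The Landscape of Sampling Schedules

Multi-step *temporal-difference* (TD) methods must decide how far to follow the observed trajectory before relying on their own estimates (Sutton 1988). In $Q(\sigma)$, this decision is governed by the *degree of sampling*, $\sigma$ (Sutton and Barto 2018; De Asis et al. 2018). The choice $\sigma=1$ gives Sarsa, and $\sigma=0$ gives Tree-backup (Precup, Sutton, and Singh 2000). De Asis et al. (2018) observed that intermediate values can outperform both, and that lowering $\sigma$ during learning did best of all. Their theory covers asymptotic convergence of the one-step algorithm, and leaves open how $\sigma$ should vary and how much can be gained.

The same question is older for TD($\lambda$). Singh and Dayan (1998) computed exact learning curves for particular chains. The closest work to ours is by Kearns and Singh (2000), who derived error bounds for *phased* TD and used them to propose schedules for $\lambda$ and the backup length. Their results are upper bounds, so they do not separate changing parameters from fixed ones. Also in the phased setting, Pan and Schölkopf (2026) bounded the asymptotic variance of TD by that of Monte Carlo. Cheikhi and Russo (2023) showed that batch TD can be far better than Monte Carlo, asymptotically, at estimating differences between values.

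A second line of work asks how soon an estimator approaches the best variance possible for the problem at hand. Variance-reduced TD methods do so after a number of samples per state that is polynomial in the horizon (Khamaru et al. 2021; Li, Lan, and Pananjady 2023). The analysis of a model-based estimator by Yin and Wang (2020) requires on the order of $H$ visits per state-action pair. These works use other sampling models or allow off-policy data, so our results do not subsume theirs.

In this work we show that, with on-policy episodes, decreasing $\sigma$ reduces the dependence on the horizon from polynomial to polylogarithmic. Long backups carry reward information across an entire episode, but they leave noise in the differences between action values. Shorter backups remove that noise, provided that they are shortened gradually.

## MDPs and Phased Multi-Step Methods

We consider a finite episodic *Markov decision process* (MDP) with bounded rewards, a discount factor $\gamma\in[0,1]$, and a known policy $\pi$ under which episodes terminate. Let $X_t=(S_t,A_t)$, let $T$ be the termination time, and let $\mathcal X$ be the set of pairs that $\pi$ can visit. All rewards and functions of $X_t$ vanish after termination. We write $q=q_\pi$, and $\mathbb E_x$ for expectation given $X_0=x$. For a function $g$ on $\mathcal X$, let

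$$\bar g(s)=\sum_a\pi(a|s)g(s,a),\qquad g^\circ(s,a)=g(s,a)-\bar g(s).$$

Thus $q^\circ$ is the *advantage function*. Three quantities describe a problem:

- The *horizon* $H\ge4$ is a known integer with $\mathbb E_x[T]\le H$ for all $x$.
- The *return variance* is $\nu=\max_x\nu(x)$, where $\nu(x)=\mathrm{Var}_x\big(\sum_t\gamma^tR_{t+1}\big)$.
- The *coverage* $p>0$ is a lower bound on the probability that an episode visits any given pair.

For a table $Q$, the TD error and the $n$-step return of on-policy $Q(\sigma)$ are

$$\delta^\sigma_t(Q)=R_{t+1}+\gamma\big[\sigma Q(X_{t+1})+(1-\sigma)\bar Q(S_{t+1})\big]-Q(X_t),$$

$$G=Q(X_0)+\sum_{t<\min(n,T)}\gamma^t\,\delta_t^\sigma(Q)\prod_{i=1}^t c(X_i),\qquad c(s,a)=\sigma+(1-\sigma)\pi(a|s).\tag{1}$$

A backup with $n=\infty$ is called *full-length*.

### Rounds and Schedules

A *round* is a sequence of fresh episodes, continued until every pair has been visited. It supplies one return per pair, computed from that pair's first visit. By the strong Markov property, this return has the law of (1) under $\mathbb E_x$. Returns of different pairs may be dependent. A round exceeds $t$ episodes with probability at most $|\mathcal X|e^{-pt}$, so on average it takes at most $(2+\ln|\mathcal X|)/p$ episodes.

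As in Kearns and Singh (2000), the table is held fixed while returns are collected. Update $k$ averages the returns of $m_k$ rounds, computed with $\sigma_k$ and $n_k$, into a target $\widehat G_k$, and sets

$$Q_k=Q_{k-1}+\alpha_k(\widehat G_k-Q_{k-1}),\qquad\alpha_k\in[0,1].\tag{2}$$

A *schedule* is a finite sequence $(\sigma_k,n_k,\alpha_k,m_k)$. It may be randomized independently of the data. Its *cost* is the largest value that $\sum_km_k$ can take.

### Measuring the Error

Action values are learned in order to compare actions, so we measure the advantages as well as the values. With $e=Q-q$, define

$$\mathcal L_x(e)=e(x)^2+\mathbb E_x\sum_{t\ge1}\gamma^{2t}e^\circ(X_t)^2,\qquad\mathcal R(Q)=\max_x\mathbb E\,\mathcal L_x(e).\tag{3}$$

We call $\mathcal R$ the *risk*. It has a direct meaning in terms of the Expected Sarsa TD errors $\delta^0_t$, because

$$\sum_{t\ge0}\gamma^t\delta^0_t(Q)=-e(X_0)+\sum_{t\ge0}\gamma^t\delta^0_t(q)-\sum_{t\ge1}\gamma^te^\circ(X_t),\tag{4}$$

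and the terms on the right are orthogonal. Hence $\mathcal L_x(e)$ is exactly the excess second moment of the summed TD errors. Its second term is the excess variance of the doubly robust estimator built from $Q$ (Jiang and Li 2016; see also Pan et al. 2022).

## Fixed Degrees of Sampling

We first determine what is possible without decreasing $\sigma$. Call a problem *normalized* if $|q|\le1$ and $\nu\le1$. Learning starts from $Q_0=0$.

**Theorem 1.** *Let $0<\theta<1/4$.*

1. *For each $H$ there is a normalized problem on which every schedule with nondecreasing $\sigma_k$ and $n_k$ that achieves risk at most $\theta$ has cost*
$$N\ge\sqrt{H/(512\,\theta)}.$$
*If also $\sigma_k\equiv0$, then $N\ge H/8$. If instead $\sigma_k\equiv1$ and $n_k\equiv\infty$, then $N\ge H/(128\,\theta)$.*
2. *There is a schedule with $\sigma_k\equiv1-H^{-1/2}$, $n_k\equiv\infty$ and cost $O(\sqrt H/\theta^2)$ that achieves risk at most $\theta$ on every normalized problem with horizon $H$.*

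All proofs are in the appendix. The lower bounds hold for arbitrary step sizes and batch sizes, and they have a simple source. If a backup effectively spans $L$ steps, then about $H/L$ updates are needed to carry a reward to the start of the episode. About $L$ returns are also needed to average the noise out of the advantages. The two requirements balance at $L=\sqrt H$.

## The Dynamic $\sigma$ Algorithm

The two requirements need not be met at the same time. Algorithm 1 begins with full sampling and then lets $1-\sigma$ grow geometrically until it reaches pure expectation. After the first update, its step size is constant.

> **Algorithm 1: $Q(\sigma)$ with decreasing $\sigma$**
>
> Input: an integer $m\ge600\ln H$. Set $\alpha=1/m$ and $K=\lceil3m\ln H\rceil$.
>
> Let $Q_0$ be the average full-length return of $m$ rounds, with $\sigma=1$.
>
> For $k=1,\dots,K$:
> 1. Set $\sigma_k=1-\min\{1,(1+\alpha/2)^k/H\}$.
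> 2. Run one round and compute the full-length returns $\widehat G_k$ from $Q_{k-1}$.
> 3. Set $Q_k=Q_{k-1}+\alpha(\widehat G_k-Q_{k-1})$.

**Theorem 2.** *In every finite episodic MDP, Algorithm 1 has cost at most $5m\ln H$, its output is unbiased, and*

$$\mathcal R(Q_K)\le\frac{1300\,\nu\ln H}{m}.$$

*In particular, on normalized problems it achieves risk $\theta\le1$ at cost $O(\log^2H/\theta)$.*

The MDP may contain cycles, and no mixing assumption is made. Theorems 1 and 2 give the following worst-case costs of reaching risk $1/8$ on normalized problems.

| Schedule | Cost |
|---|---|
| Tree-backup, any fixed $n$ | $\Omega(H)$ |
| Sarsa, full-length | $\Omega(H)$ |
| Best fixed $\sigma$ and $n$ | $\Theta(\sqrt H)$ |
| Best nondecreasing $\sigma$ and $n$ | $\Theta(\sqrt H)$ |
| Decreasing $\sigma$ | $O(\log^2H)$ |

The proof rests on a cancellation. Write $\varepsilon=1-\sigma$. A backup adds noise whose total squared size along an episode is of order $\nu/\varepsilon$. However, an expected backup passes only an $O(\varepsilon)$ fraction of the squared error in its input on to the advantages.

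Expected backups with different values of $\sigma$ commute, so this smoothing survives all later backups. If $\sigma$ changes slowly, each piece of noise is therefore smoothed at nearly the scale at which it was created, and the two factors of $\varepsilon$ cancel. Treating each scale in turn is reminiscent of multigrid methods (Brandt 1977), although no hierarchy of states is used here.

## Restarting on TD Errors

Given a table $Q$, the problem with rewards $\delta^0_t(Q)$ has action values $q-Q$. We can estimate these with Algorithm 1 and add the result to $Q$. We call this a *restart*. The idea of re-estimating a residual comes from sequential Monte Carlo (Halton 1962; Munos 2006). Theorem 2 shows how little data each restart needs.

Let $\Gamma(z)=\mathbb E_z[\delta_0^0(q)^2]$, and let $\nu_{\rm env}=\max_x\mathbb E_x\sum_t\gamma^{2t}\Gamma(X_t)$ be the return variance caused by the environment.

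**Theorem 3.** *A restart from a table $Q$, using fresh episodes, produces an unbiased table $Q'$ with*

$$\mathcal R(Q')\le\frac{1300\ln H}{m}\big(\nu_{\rm env}+\mathcal R(Q)\big).$$

If transitions and rewards are deterministic, then $\nu_{\rm env}=0$, and the risk halves every $O(\log^2H)$ rounds. For example, take the two-action random walk of De Asis et al. (2018) with any odd number $k$ of states, started in the center. Here $H=O(k^2)$ and $p=1/4$, so risk $\theta$ is reached after $O(\log^3k\,\log(1/\theta))$ episodes in expectation.

For stochastic environments there is a statistical limit. Let $d(z)$ be the expected number of visits to $z$ per episode, let $\Phi(x,z)=\mathbb E_x\sum_t\gamma^t\mathbf 1\{X_t=z\}$, and define

$$\mathrm{CR}(x)=\sum_z\frac{\Phi(x,z)^2\,\Gamma(z)}{d(z)}.$$

This is the Cramér–Rao bound per episode for estimating $q(x)$ (compare Jiang and Li 2016; Cheikhi and Russo 2023). To see this, multiply the law of the reward and next state at each $z$ by $1+u\,\Phi(x,z)\delta_0^0(q)/d(z)$. At $u=0$, the derivative of $q(x)$ and the Fisher information of one episode both equal $\mathrm{CR}(x)$.

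To approach this bound we use the *uniform-trace variant* of (1), in which $c\equiv\sigma$. This is the $Q(\sigma,\lambda)$ return of Yang et al. (2018) with $\lambda=\sigma$.

> **Algorithm 2: Decreasing $\sigma$ with a final correction**
>
> Input: $N$, $p$, and $\beta\in(0,1/10]$. Set $\ell=\ln(NH|\mathcal X|)$. Each step uses fresh episodes.
>
> 1. Obtain $Q$ from the uniform-trace variant of Algorithm 1, with $m=\lfloor\beta Np/\ell^2\rfloor$.
> 2. Let $\hat d(z)$ be the average number of visits to $z$ in $\lceil\beta N\rceil$ episodes. Set $M(z)=1+\lfloor N\hat d(z)\rfloor$.
> 3. Run episodes until each $z$ has $M(z)$ visits. Let $\hat r(z)$ be the average of $\delta^0_t(Q)$ over its first $M(z)$ visits.
> 4. Let $W$ be the average of the returns $\sum_t\gamma^t\hat r(X_t)$ over $\lfloor\beta Np/\ell\rfloor$ rounds. Output $\widehat Q=Q+W$.

**Theorem 4.** *There is an absolute constant $C$ such that, if $Np\ge C\ell^3/\beta^3$, then Algorithm 2 uses at most $(1+C\beta)N$ episodes in expectation, its output is unbiased, and for every $x$,*

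$$\mathbb E\big(\widehat Q(x)-q(x)\big)^2\le(1+C\beta)\frac{\mathrm{CR}(x)}N+\frac{C\,\nu\,\ell^4}{(\beta Np)^2}.$$

*The algorithm stores $O(|\mathcal X|)$ numbers and performs $O(1)$ amortized arithmetic operations per time step.*

The remainder is the Monte Carlo error bound $\nu/(Np)$, divided once more by $Np$, up to logarithms for fixed $\beta$. The required number of visiting episodes, $Np$, is also only polylogarithmic.

## Discussion

The effect of $\sigma$ is usually described as a trade-off between bias and variance. Theorem 1 confirms that description for fixed $\sigma$ and shows that the trade-off costs a factor of $\sqrt H$. Theorem 2 shows that a schedule can avoid it almost entirely. Algorithm 1 is unbiased from its first update onward, and it bootstraps only to remove noise from the advantages. The order matters, since the same values of $\sigma$ used in increasing order are subject to Theorem 1.

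The separation depends on including advantages in the risk. For $e(x)^2$ alone, Monte Carlo already achieves $\nu/N$ after $N$ rounds. Theorems 3 and 4 show that accurate advantages nevertheless lead to better bounds on this ordinary error. The lower bounds concern the family (2), and do not apply to all estimators.

Our setting also differs from the experiments of De Asis et al. (2018), which used short backups and online updates, and decayed $\sigma$ geometrically. Our schedule instead decays $1/(1-\sigma)$ geometrically. We have not optimized the constants.

## Conclusions

In this paper we quantified the benefit of mixing sampling with expectation. At constant accuracy, the best fixed mixture reduces the cost of full-length $Q(\sigma)$ from $\Omega(H)$ to $\Theta(\sqrt H)$, and a decreasing mixture reduces it to $O(\log^2H)$. The decreasing schedule also gives nearly efficient model-free prediction without a polynomial burn-in in the horizon.

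Three questions remain. First, we do not know whether the factor $\log^2H$ is necessary. Second, asynchronous updates at unequal rates destroy the commutation used in the proof. Third, the results are limited to tabular on-policy prediction, and control and function approximation will need further ideas.

## Appendix

### Two Lemmas

Fix a starting pair $x$, and write $\mathcal L=\mathcal L_x$ and $Pg(z)=\mathbb E_zg(X_1)$. Put $\varepsilon=1-\sigma$, so that $c=1-\varepsilon\kappa$. Here $\kappa(s,a)=1-\pi(a|s)$ for $Q(\sigma)$, and $\kappa\equiv1$ for the uniform-trace variant. Both cases are covered below. Define the nonnegative quadratic forms

$$\|g\|^2=\mathbb E_x\sum_{t\ge1}\gamma^{2t}\kappa(X_t)g(X_t)^2,\qquad\mathcal A(g)=\mathbb E_x\sum_{t\ge1}\gamma^{2t}g^\circ(X_t)^2,$$

$$\mathcal E(g)=\mathbb E_x\sum_{t\ge1}\gamma^{2t}\,\mathrm{Var}\big(g(X_t)\mid X_{t-1}\big).$$

They satisfy

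$$\mathcal E(g)=\mathcal E(\bar g)+\mathcal A(g),\quad\mathcal A(g)\le2\|g\|^2,\quad\mathcal E(\kappa g)\le\|g\|^2,\quad\mathcal E(\kappa g-g^\circ)\le\|g\|^2.\tag{5}$$

The first relation is the law of total variance. The second holds because, at each state,

$$\mathrm{Var}_\pi(g)=\sum_{a<b}\pi_a\pi_b(g_a-g_b)^2\le2\sum_a\pi_a(1-\pi_a)g_a^2.$$

For the last two, bound variances by second moments. The third then follows from $\kappa^2\le\kappa$. In the fourth, $(\kappa g-g^\circ)_a$ equals $\sum_{b\ne a}\pi_bg_b$ for $Q(\sigma)$, and $\bar g$ for the variant. In both cases Jensen's inequality bounds its mean square by $\sum_b\pi_b\kappa_bg_b^2$.

For $0<\varepsilon\le1$, (5) also gives

$$\mathcal L(g)\le\frac2\varepsilon\big(g(x)^2+\varepsilon\|g\|^2\big).\tag{6}$$

Regard $\kappa$ and $c$ as diagonal matrices, and set

$$B=(I-\gamma P)^{-1}\gamma P\kappa,\qquad U_\varepsilon=\varepsilon B(I+\varepsilon B)^{-1}.$$

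The inverses exist because episodes terminate and $(I-\gamma P)(I+\varepsilon B)=I-\gamma Pc$. The matrices $U_\varepsilon$ commute, since all are functions of $B$. Given $e$, define

$$f=U_\varepsilon e,\qquad w=\varepsilon(e-f),\qquad F_\varepsilon(e)=f(x)^2+\mathcal E(f)+\|w\|^2.$$

Then $F_\varepsilon$ is a nonnegative quadratic form, and $\mathcal L(f)\le F_\varepsilon(e)$. Moreover $f=Bw$, which is equivalent to

$$f=\gamma Py,\qquad\text{where } y=f+\kappa w=cf+(1-c)e.\tag{7}$$

**Lemma 1 (smoothing).** *For $\varepsilon,\varepsilon'\in(0,1]$:*

1. $\|U_\varepsilon e\|\le\|e\|$ *and* $F_\varepsilon(e)\le12\varepsilon\|e\|^2$.
2. *If* $\varepsilon\le1/2$, *then* $F_\varepsilon(e)\le3\varepsilon\big(\|e\|^2-\|U_\varepsilon e\|^2\big)$.
3. $F_\varepsilon(U_{\varepsilon'}e)\le12\varepsilon'\|e\|^2$.

*Proof.* We keep the terms discarded in the usual Jensen argument for on-policy contraction (Tsitsiklis and Van Roy 1997). Since $f=\gamma Py$,

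$$f(x)^2+\mathcal E(y)=\mathbb E_x\sum_{t\ge1}\gamma^{2t}(y^2-f^2)(X_t).$$

Pointwise, $y^2-f^2=\varepsilon\kappa(e^2-f^2)-c\,\varepsilon\kappa(e-f)^2$, and $c\ge1-\varepsilon$. Therefore

$$f(x)^2+\mathcal E(y)+\varepsilon(1-\varepsilon)\|e-f\|^2\le\varepsilon\big(\|e\|^2-\|f\|^2\big).\tag{8}$$

In particular, $\|f\|\le\|e\|$. From $f=y-\kappa w$ and (5),

$$F_\varepsilon(e)\le f(x)^2+2\mathcal E(y)+3\|w\|^2.$$

Part 1 follows from (8) and $\|w\|^2\le2\varepsilon(\|e\|^2+\|f\|^2)$. Part 2 follows from (8) because $\|w\|^2\le\varepsilon(1-\varepsilon)\|e-f\|^2$ when $\varepsilon\le1/2$.

For part 3, the pair $(f,w)$ that defines $F_\varepsilon(U_{\varepsilon'}e)$ is

$$\Big(U_\varepsilon U_{\varepsilon'}e,\ \ \varepsilon\varepsilon'B(I+\varepsilon B)^{-1}(I+\varepsilon'B)^{-1}e\Big).$$

It is symmetric in $\varepsilon$ and $\varepsilon'$. Hence $F_\varepsilon(U_{\varepsilon'}e)=F_{\varepsilon'}(U_\varepsilon e)$, and part 1 applies. ∎

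**Lemma 2 (noise).** *Let $\widehat G$ average the full-length returns of $m$ rounds, computed from a fixed table $Q=q+e$. Then $\widehat G=q+U_\varepsilon e+\eta$, where $\mathbb E\eta=0$ and*

$$\mathbb E\big[\eta(x)^2+\varepsilon\|\eta\|^2\big]\le\frac3m\big(\nu(x)+F_\varepsilon(e)\big).$$

*Proof.* Let $C_t=\gamma^t\prod_{i=1}^tc(X_i)$. For $h=e-f$, telescoping gives

$$h(X_0)=\sum_tC_t\big[h(X_t)-\gamma c(X_{t+1})h(X_{t+1})\big].$$

Combining this with (1) yields $G-(q+f)(X_0)=\sum_tC_t\xi_t$, where

$$\xi_t=\delta_t^\sigma(q)+\gamma\psi(X_{t+1})-f(X_t),\qquad\psi=y-\varepsilon e^\circ=(f-\varepsilon f^\circ)+(\kappa w-w^\circ).$$

Since $Pe^\circ=0$, (7) gives $\gamma P\psi=f$. So the $\xi_t$ are martingale differences, which proves the claim about the mean.

The function $s(z)=\mathrm{Var}_z(G)$ satisfies $s(z)=\mathbb E_z\xi_0^2+\gamma^2P(c^2s)(z)$. Summing this relation along a trajectory, with weights $\gamma^{2t}$, gives

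$$s(x)+\mathbb E_x\sum_{t\ge1}\gamma^{2t}\big((1-c^2)s\big)(X_t)=\mathbb E_x\sum_{t\ge0}\gamma^{2t}\xi_t^2.$$

We have $1-c^2\ge\varepsilon\kappa$ and $\mathbb E\eta(z)^2=s(z)/m$. So the left side is at least $m\,\mathbb E[\eta(x)^2+\varepsilon\|\eta\|^2]$. This step uses no independence between pairs. The right side is at most

$$3\,\mathbb E_x\sum_t\gamma^{2t}\delta_t^\sigma(q)^2+3\,\mathcal E(f-\varepsilon f^\circ)+3\,\mathcal E(\kappa w-w^\circ).$$

The first expectation equals $\mathbb E_x\sum_t\gamma^{2t}\Gamma(X_t)+\sigma^2\mathcal A(q)$. This is at most its value at $\sigma=1$, which is $\nu(x)$. By (5), the other two forms are at most $\mathcal E(f)$ and $\|w\|^2$. ∎

### Proof of Theorem 1

**Part 1.** Take states $0,\dots,H-1$, start at $0$, and let $\gamma=1$. Each state has two equiprobable actions, both leading to the next state, and state $H$ is terminal. Each reward is an independent fair sign times $H^{-1/2}$, and the last transition pays an additional $1$. Then $q\equiv1$ and $\nu=1$.

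Averaging (3) over the two initial pairs, risk at most $\theta$ implies that the final error $e$ satisfies

$$\mathbb E\,\bar e(0)^2+\sum_{h<H}\mathbb E\,e^\circ(h)^2\le\theta.\tag{9}$$

Here $e^\circ(h)^2$ denotes the common value for the two actions. If the schedule is random, some realization of it satisfies (9), so we may assume it is deterministic. Let

$$c_k=\frac{1+\sigma_k}2,\quad n_k'=\min(n_k,H),\quad L_k=\sum_{t<n_k'}c_k^t,\quad\omega_k=\alpha_k\prod_{j>k}(1-\alpha_j).$$

*Variance.* Let $\eta_k$ be $\widehat G_k$ minus its conditional mean given the past. That mean does not depend on the action, so $e^\circ=\sum_k\omega_k\eta_k^\circ$, and the terms are orthogonal.

Within a round, the returns for the two actions at $h$ come from different episodes. Condition on the past and on all actions taken during update $k$. The reward signs remain independent, so

$$\mathbb E\,\eta_k^\circ(h)^2\ge\frac1{2m_kH}\sum_{t<\min(n_k,H-h)}c_k^{2t}.$$

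Next, $\sum_{t<n_k'}(H-t)c_k^{2t}\ge\frac H2\sum_{t<n_k'/2}c_k^{2t}\ge HL_k/4$. Summing over $h$ therefore gives

$$\theta\ge\sum_k\frac{\omega_k^2L_k}{8m_k}.\tag{10}$$

*Bias.* Let $\mu_k(h)=\mathbb EQ_k(h,a)$ for $h<H$, and $\mu_k(h)=1$ for $h\ge H$. Let $J_k\in\{1,\dots,n_k'\}$ satisfy $\Pr(J_k>t)=c_k^t$ for $t<n_k'$, so that $\mathbb EJ_k=L_k$. Taking expectations in (1) and (2),

$$\mu_k(h)=(1-\alpha_k)\mu_{k-1}(h)+\alpha_k\mathbb E\,\mu_{k-1}(h+J_k).$$

The final mean at state $0$ is thus $\Pr(\sum_kI_kJ_k\ge H)$, where $I_k$ is Bernoulli($\alpha_k$) and all these variables are independent. By (9), this probability exceeds $1/2$.

Let $\mathcal I=\{k:L_k>H/(4N)\}$. There are at most $N$ updates, so Markov's inequality gives $\Pr(\sum_{k\notin\mathcal I}I_kJ_k\ge H)\le1/4$. Since $L_k$ is nondecreasing, $\mathcal I$ is a final segment of the updates. Hence

$$\sum_{k\in\mathcal I}\omega_k=\Pr(I_k=1\text{ for some }k\in\mathcal I)>\frac14.$$

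By (10) and Cauchy–Schwarz,

$$\theta\ge\frac{\min_{k\in\mathcal I}L_k}{128N}\ge\frac H{512N^2}.$$

If $\sigma_k\equiv0$, then $L_k\le2$, and $\mathcal I\neq\emptyset$ forces $N\ge H/8$. If $\sigma_k\equiv1$ and $n_k\equiv\infty$, then $L_k=H$, so $\theta\ge H/(128N)$.

**Part 2.** Let $\varepsilon=H^{-1/2}\le1/2$, $m=\lceil72/\theta\rceil$ and $K=\lceil24\sqrt H/\theta\rceil$. Use step size $1$ throughout. Draw $J$ uniformly from $\{0,\dots,K-1\}$, perform $J$ updates of $m$ rounds each, and finish with one update of $K$ rounds. The cost is $O(\sqrt H/\theta^2)$.

Let $e_j$ be the error after $j$ updates of $m$ rounds. Put $u_j=\varepsilon\,\mathbb E\|e_j\|^2$ and $\phi_j=\mathbb EF_\varepsilon(e_j)$. By Lemma 1(2) and Lemma 2,

$$u_{j+1}\le u_j-\frac{\phi_j}3+\frac{3(1+\phi_j)}m\le u_j-\frac{\phi_j}6+\frac3m.$$

Since $u_0\le\varepsilon H=\sqrt H$, summing gives $\mathbb E\phi_J\le6\sqrt H/K+18/m\le\theta/2$. By (6) and Lemma 2, the expected loss after the last update is at most

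$$\mathbb E\phi_J+\frac{6\sqrt H}K(1+\mathbb E\phi_J)\le\theta.$$

The schedule does not depend on $x$, so this bounds the risk. ∎

### Proof of Theorem 2

The cost is $m+K\le5m\ln H$. Put $\varepsilon_0=1/H$ and $\varepsilon_k=1-\sigma_k$ for $k\ge1$. Then $\varepsilon_j\le(1+\alpha/2)^{j-i}\varepsilon_i$ for $j\ge i$. Also $\varepsilon_K=1$, because $\ln(1+\alpha/2)\ge\alpha/3$.

By Lemma 2, the errors satisfy

$$e_k=D_ke_{k-1}+\alpha\eta_k,\qquad D_k=(1-\alpha)I+\alpha U_{\varepsilon_k},\tag{11}$$

where $e_0,\eta_1,\eta_2,\dots$ are martingale differences. This proves unbiasedness. It also means that cross terms vanish in the expectation of any quadratic form. Initially,

$$\mathbb Ee_0(x)^2\le\alpha\nu,\qquad\varepsilon_0\,\mathbb E\|e_0\|^2\le\alpha\nu.\tag{12}$$

*Step 1: noise is smoothed at the scale where it was created.* We claim that, for $0\le i<k\le K$ and any $g$,

$$F_{\varepsilon_k}(D_{k-1}\cdots D_{i+1}\,g)\le24\,\varepsilon_i\|g\|^2.\tag{13}$$

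The factors commute, so we can expand their product according to the first index at which a matrix $U$ is chosen:

$$D_{k-1}\cdots D_{i+1}=\sum_{j=i+1}^{k-1}\alpha(1-\alpha)^{j-i-1}U_{\varepsilon_j}D_{j+1}\cdots D_{k-1}+(1-\alpha)^{k-i-1}I.$$

The weights sum to one, and each $D_j$ is nonexpansive in $\|\cdot\|$. Use convexity of $F_{\varepsilon_k}$, then apply Lemma 1(3) to the terms of the sum and Lemma 1(1) to the last term. If $\tau$ is geometric on $\{1,2,\dots\}$ with parameter $\alpha$, the left side of (13) is at most

$$12\|g\|^2\,\mathbb E\,\varepsilon_{\min(i+\tau,k)}\le12\|g\|^2\varepsilon_i\,\mathbb E(1+\alpha/2)^\tau=12\|g\|^2\varepsilon_i\,\frac{2+\alpha}{1+\alpha}.$$

This proves (13).

*Step 2: the noise stays bounded.* Let

$$\phi_k=\mathbb EF_{\varepsilon_k}(e_{k-1}),\qquad b_k=\mathbb E\big[\eta_k(x)^2+\varepsilon_k\|\eta_k\|^2\big].$$

Suppose that $b_i\le6\nu$ for $1\le i<k$. Unroll (11), and use (12), (13) and $\alpha K\le1+3\ln H$:

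$$\phi_k\le24\Big(\alpha\nu+\alpha^2\sum_{i=1}^{k-1}b_i\Big)\le24\alpha\nu(1+6\alpha K)\le600\,\alpha\nu\ln H\le\nu.\tag{14}$$

Lemma 2 now gives $b_k\le3\nu+3\phi_k\le6\nu$. By induction, both bounds hold for all $k\le K$.

*Step 3: the final error.* Write $e_K=Y+Z$, with

$$Y=\sum_{k=1}^K\alpha(1-\alpha)^{K-k}U_{\varepsilon_k}e_{k-1},\qquad Z=(1-\alpha)^Ke_0+\sum_{k=1}^K\alpha(1-\alpha)^{K-k}\eta_k.$$

Convexity and (14) give $\mathbb E\mathcal L(Y)\le600\,\alpha\nu\ln H$. Since $\varepsilon_K=1$, we have $(1-\alpha)^{K-k}\le(1+\alpha/2)^{k-K}\le\varepsilon_k$ for $0\le k\le K$. Orthogonality, (6) and (12) then give

$$\mathbb E\mathcal L(Z)\le4\alpha\nu+2\alpha^2\sum_{k=1}^K(1-\alpha)^{K-k}b_k\le16\alpha\nu.$$

Consequently $\mathbb E\mathcal L(e_K)\le2\,\mathbb E\mathcal L(Y)+2\,\mathbb E\mathcal L(Z)\le1300\,\alpha\nu\ln H$. ∎

For the uniform-trace variant, $\mathcal E(g)\le\|g\|^2$. Step 3 therefore also applies to $g(x)^2+\mathcal E(g)$ in place of $\mathcal L(g)$, and for that variant

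$$\mathbb E\,\mathcal E(e_K)\le1300\,\alpha\nu\ln H.\tag{15}$$

### Proof of Theorem 3

In the proof of Theorem 2, the rewards enter only through $\nu(x)$ in Lemma 2 and through $\mathbb Ee_0(z)^2=\alpha\nu(z)$. The proof therefore holds for a random reward function independent of the episodes, with $\max_z\mathbb E\,\nu(z)$ in place of $\nu$.

By (4), the rewards $\delta_t^0(Q)$ have action values $q-Q$, and their return variance from $z$ is at most $\nu_{\rm env}+\mathcal L_z(Q-q)$. The error of $Q'$ equals the error of Algorithm 1 on these rewards, and the claim follows. ∎

### Proof of Theorem 4

All implied constants are absolute. For large $C$, the hypothesis ensures that $m\ge600\ln H$ in step 1.

*Visit counts.* Let $p_z\ge p$ be the probability that an episode visits $z$. Given a visit, the number $Y$ of visits is geometric with mean $d(z)/p_z$. Hence $\mathbb E(p_zY/d(z))^j\le p_z\,j!$ for all $j\ge1$.

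We use Bernstein's inequality in the following form (Boucheron, Lugosi, and Massart 2013). If independent nonnegative variables $V_i$ satisfy $\sum_i\mathbb EV_i^j\le v\,j!/2$ for all $j\ge2$, their sum deviates from its mean by at least $t$ with probability at most $2e^{-t^2/(2v+2t)}$.

Apply this to any fixed number $n\ge\beta N$ of episodes, with $v=2np_z$ and $t=\beta np_z$. All visit counts then lie within $(1\pm\beta)\,n\,d(z)$, except with probability at most

$$2|\mathcal X|e^{-\beta^3Np/6}\le e^{-9\ell}.$$

Call step 2 *good* if its counts satisfy these bounds. In that case $(1-\beta)Nd(z)\le M(z)\le(1+2\beta)Nd(z)$. Since always $M(z)\ge1$ and $d(z)\le H$,

$$\mathbb E\frac1{M(z)}\le\frac{1+3\beta}{Nd(z)}.\tag{16}$$

*Number of episodes.* A round takes at most $\ell/p$ episodes on average, so steps 1, 2 and 4 together take $O(\beta N)$.

If step 2 is good, each block of $\lceil(1+4\beta)N\rceil$ episodes completes step 3 with probability at least $1-e^{-9\ell}$. The expected length of step 3 is then at most $(1+O(\beta))N$.

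In any case, step 3 ends within $\max_zM(z)$ rounds. Since $\mathbb ET^2\le2H^2$, we have $\mathbb E\max_zM(z)^2\le(2NH)^2$. By Cauchy–Schwarz, the event that step 2 is not good contributes at most $2NH(\ell/p)e^{-4.5\ell}\le1$ to the expected number of episodes.

*Error.* Let $e=Q-q$, and condition on steps 1 and 2. We may generate the reward and next state for the successive visits to each pair in advance, independently across visits and pairs. Thus

$$\hat r=-(I-\gamma P)e+\zeta,$$

where the $\zeta(z)$ are independent and centered. Their variances are $\Gamma_Q(z)/M(z)$, with $\Gamma_Q(z)=\mathrm{Var}_z(R_1+\gamma\bar Q(S_1))$.

Let $u=\Phi\zeta$, noting that $\Phi=(I-\gamma P)^{-1}$. For any fixed function $r$, the return $\sum_t\gamma^tr(X_t)$ from $x$ has mean $(\Phi r)(x)$ and variance $\mathcal E(\Phi r)$. Since $\Phi\hat r=u-e$, the output is unbiased, and

$$\mathbb E\big(\widehat Q(x)-q(x)\big)^2=\mathbb Eu(x)^2+\frac{\mathbb E\,\mathcal E(u)+E_0}{\lfloor\beta Np/\ell\rfloor}.\tag{17}$$

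Here $E_0=\mathbb E\,\mathcal E(e)$, which is $O(\nu\ell^3/(\beta Np))$ by (15).

Let $\Phi_2(z)=\mathbb E_x\sum_t\gamma^{2t}\mathbf 1\{X_t=z\}$. From any starting pair, the expected number of visits to $z$ is at most $d(z)/p$. Cauchy–Schwarz gives the first bound below, and expanding the square of $\sum_t\gamma^t\mathbf 1\{X_t=z\}$ gives the second:

$$\Phi(x,z)^2\le\frac{\Phi_2(z)d(z)}p,\qquad\mathcal E(\Phi(\cdot,z))\le\frac{2\Phi_2(z)d(z)}p.\tag{18}$$

Put $\Gamma'(z)=\gamma^2\mathrm{Var}_z(\bar e(S_1))$. For every $b>0$ we have $\Gamma_Q\le(1+b)\Gamma+(1+1/b)\Gamma'$. Also $\sum_z\Phi_2(z)\Gamma(z)\le\nu$ and $\sum_z\Phi_2(z)\Gamma'(z)=\mathcal E(\bar e)\le\mathcal E(e)$. The numbers $M(z)$ are independent of $Q$. Using (16) and (18), first with $b=\beta$ and then with $b=1$, we obtain

$$\mathbb Eu(x)^2\le(1+3\beta)\Big[(1+\beta)\frac{\mathrm{CR}(x)}N+\Big(1+\frac1\beta\Big)\frac{E_0}{Np}\Big],$$

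$$\mathbb E\,\mathcal E(u)\le\frac{4(1+3\beta)(\nu+E_0)}{Np}.$$

Substituting into (17) proves the error bound.

*Computation.* With the table fixed, the full-length return from time $t$ is an affine function of the return from time $t+1$. Its two coefficients take $O(1)$ operations to compute once $\bar Q$ is stored. Compose these affine maps between consecutive first visits, and evaluate the at most $|\mathcal X|$ stored maps backward when the episode ends. Apart from $O(1)$ work per step, a round then costs $O(|\mathcal X|)$ operations, and it contains at least $|\mathcal X|$ steps. Steps 2 and 3 need only counters and running sums. ∎
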